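# Sharp KL Radii for Gaussian World Models in Robust Offline Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust offline model-based reinforcement learning trains a policy against every world model within a KL radius of the maximum likelihood estimate (MLE). Its guarantees assume that this set contains the true model. We ask how large the radius must be, given $N$ transitions and a class of $M$ Gaussian world models whose variances may differ. The familiar rate $\log M/N$ fails. At confidence $1-\delta$, the MLE needs a radius of order $M^2/(\delta^2N)$, and no other rule for selecting a center from the class does better. The loss reaches the policy: however the radius is tuned, the worst-case suboptimality is of order $\min\{1,M/(\delta\sqrt N)\}$. If the center may leave the class, the optimal radius is $\widetilde\Theta(M^{2/3}/N)$. A product of experts attains it in every dimension, and our bounds match up to constants when $\delta\le 1/M$. Finally, Student-$t$ outputs restore the logarithmic rate with no change to the objective.

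## 1 Introduction and Related Works

An offline agent must account for the world models that its data cannot rule out. A common approach maximizes the worst-case return over a set of such models (Uehara & Sun, 2022; Rigter et al., 2022). ROMBRL (Chen et al., 2025) defines this set by the average divergence $KL(P_{\bar\phi}\|P_\phi)$ from the MLE $\bar\phi$. This choice is convenient because the constraint can be differentiated using samples from the fitted model.

The suboptimality bound of Chen et al. depends logarithmically on the number of models, but it assumes that the radius is large enough to capture the truth. They verify this assumption for tabular models, using Mardia et al. (2020), and for Gaussians fitted separately at each state-action pair, with a rate that is asymptotic in the number of visits to every pair. In a continuous space, a pair is typically visited once, and the model class must supply the generalization. **For a general class of Gaussian world models, what radius captures the truth, and what does that radius cost the policy?**

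Existing results suggest the answer $\log M/N$. That rate holds in Hellinger distance (Barron & Cover, 1991) and supports pessimism over total variation or likelihood-ratio sets (Uehara & Sun, 2022; Wang et al., 2024). Dependence on $M$ is also logarithmic for $KL(\text{truth}\,\|\,\text{estimate})$, even without bounded density ratios (Yang & Barron, 1999; Compton et al., 2026). ROMBRL needs the opposite order of arguments. That order is well understood for multinomials and is large-deviation optimal for tabular policy evaluation (Li et al., 2025). Closest in spirit to our question, Wu et al. (2024) study generative models that must avoid invalid outputs. They separate proper from improper learners and build a learner that satisfies every member of a version space. Their loss is a probability of invalid output, and they do not give KL rates for Gaussian classes.

Our contributions are: (1) We determine the worst-case radius for the MLE, and for the best center chosen from the class, up to constants. (2) We prove a matching bound on policy suboptimality. It holds for all radii simultaneously and separates the KL set exponentially from a total variation set. (3) We show that the optimal exponent over all centers is $2/3$ and attain it by concave maximization. (4) We show that a three-unit ReLU network can already prevent the radius from vanishing, and we give two remedies.

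## 2 Background

**Robust Offline Model-based RL:** Write $x=(s,a)$. The dataset $\mathcal D$ consists of $N$ independent transitions with $x_j\sim\mu$ and $s_j'\sim P_{\phi^*}(\cdot|x_j)$. The reward $r(s,a,s')\in[0,1]$ is known, and $J(\pi,\phi)$ is the $\gamma$-discounted return of $\pi$ in model $\phi$. The true model $\phi^*$ belongs to a known class $\mathcal M$ with at most $M$ elements. We call $\mathcal M$ *Gaussian* if every $P_\phi(\cdot|x)$ is a nondegenerate Gaussian on $\mathbb R^d$.

A *center* is a transition kernel $Q$ computed from the data, possibly with randomization and knowledge of $\mathcal M$ and $\mu$. It is *proper* if it always belongs to $\mathcal M$. Define

$$
\mathcal K(Q,\phi)=\sum_{j=1}^N KL\big(Q(\cdot|x_j)\,\|\,P_\phi(\cdot|x_j)\big),\qquad
\Phi=\{\phi\in\mathcal M:\mathcal K(Q,\phi)\le N\epsilon\},
$$

$$
\hat\pi\in\arg\max_\pi\min_{\phi\in\Phi}J(\pi,\phi).\tag{1}
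$$

With the MLE as center, $Q=P_{\bar\phi}$, Eq. (1) is the objective of Chen et al. (2025).

**Definition 2.1 (Valid radius).** A number $\epsilon$ is *$\delta$-valid* for a center if $\mathbb P(\phi^*\in\Phi)\ge1-\delta$ for every $\phi^*\in\mathcal M$.

**From Radii to Policies:** For a comparator $\pi^*$ with normalized occupancy $d^*$ in the true model, let

$$
C_{\pi^*}=\sup_{\phi\in\mathcal M}\frac{\mathbb E_{d^*}\,TV(P_\phi,P_{\phi^*})^2}{\mathbb E_{\mu}\,TV(P_\phi,P_{\phi^*})^2},\qquad 0/0:=0.
$$

The standard pessimism argument gives the following bound (see Appendix A).

**Lemma 2.2.** *If $\epsilon$ is $\delta$-valid, then with probability at least $1-2\delta$,*

$$
J(\pi^*,\phi^*)-J(\hat\pi,\phi^*)\le\frac{\sqrt{C_{\pi^*}}}{(1-\gamma)^2}\sqrt{4\epsilon+\frac{2\log(M/\delta)}N}.
$$

Throughout, $L=\log(1/\delta)$. The constants $c,C,\delta_0>0$ are universal, and $c,C$ may change between lines. Our upper bounds on the radius hold conditionally on any $x_1,\dots,x_N$ and allow full covariance matrices. Our lower bounds use scalar outputs.

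## 3 Theoretical Results

We first consider the MLE. (The proof is in Appendix B.)

**Theorem 3.1.** *Let $M\ge2$ and $\delta\le\delta_0$.*

*(i) For every Gaussian class, $\epsilon=CM^2/(\delta^2N)$ is $\delta$-valid for the MLE.*

*(ii) For every $N\ge M$, there are a Gaussian class with $d=1$ and a distribution $\mu$ such that no proper center has a $\delta$-valid radius below $cM^2/(\delta^2N)$.*

The mechanism is a mismatch between two scales. Suppose each model has standard deviation $1/R$ at one rare pair, its *needle*, and standard deviation $1$ elsewhere. A single observation imitates a needle with probability about $1/R$. Missing the true needle costs about $R^2$ in KL divergence. With $M$ candidates, identification fails with probability about $M/R$, so the critical value is $R\approx M/\delta$.

A policy could be good even when its uncertainty set misses the truth. The next theorem shows that Eq. (1) cannot rely on this. (The proof is in Appendix C.)

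**Theorem 3.2.** *Let $M\ge3$, $N\ge4$ and $\delta\le\delta_0$. There is a Gaussian instance with $d=1$ and $\gamma=0$ whose optimal policy satisfies $C_{\pi^*}\le2$, and for which the following holds with probability greater than $\delta$. For every $\epsilon\ge0$, every solution of Eq. (1) centered at the MLE satisfies*

$$
J(\pi^*,\phi^*)-J(\hat\pi,\phi^*)\ge c\min\Big\{1,\frac{M}{\delta\sqrt N}\Big\}.
$$

Lemma 2.2 and Theorem 3.1(i) give a matching upper bound. For bounded concentrability and a fixed discount, reaching a small error $\Delta$ with this objective therefore takes $\Theta(M^2/(\delta^2\Delta^2))$ transitions in the worst case. A total variation set needs only $O(\log(M/\delta)/\Delta^2)$ (Uehara & Sun, 2022). **The gap is exponential, and even an oracle that tunes the radius after seeing the data cannot remove it.**

An improper center has another option: it can be narrow at all of the roughly $M/R$ apparent needles. This costs about $M/R$, while ignoring them costs about $R^2$. The two costs balance at $M^{2/3}$. (The proof is in Appendix D.)

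**Theorem 3.3.** *Let $N\ge M\ge2$ and $\delta\le\delta_0$. There are a Gaussian class with $d=1$ and a distribution $\mu$ such that every $\delta$-valid radius, for every center, satisfies*

$$
\epsilon\ge c\,\frac{M^{2/3}L^{1/3}+L}{N}.
$$

Small networks can express needles. The function $h_k(s)=\max\{0,1-|s-k|\}$ is a linear combination of three ReLU units. With a single action, consider

$$
P_{k,m}(\cdot|s)=\mathcal N\big(m\,h_k(s),\,R^{-2h_k(s)}\big),\qquad k\in\{1,\dots,N\},\quad |m|\le3.\tag{2}
$$

The mean and log standard deviation are both outputs of this three-unit network. Definition 2.1 applies unchanged to this infinite class. (The proof is in Appendix E.)

**Theorem 3.4.** *Let $\mu$ be uniform on $\{1,\dots,N\}$, $R\ge1$ and $\delta\le1/7$. For the class in Eq. (2), every $\delta$-valid radius, for every center, satisfies*

$$
N\epsilon\ge\min\Big\{\frac{R^2-8}{16},\frac{N-5}{20}\Big\}.
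$$

*In particular, $\epsilon\ge1/40$ whenever $R^2\ge N\ge14$.*

For $R=\sqrt N$, this class has log covering number $O(\log N)$ at total variation scale $1/N$. Chen et al. (2025, Appendix E) suggest extending their analysis to networks through covering numbers. Theorem 3.4 shows that small covering numbers alone cannot make the radius vanish.

## 4 Re-centering the Uncertainty Set

We now attain the exponent $2/3$. Let $p_\phi(Y)=\prod_jP_\phi(s_j'|x_j)$ be the likelihood, set $t=\log(4M/\delta)$, and form the version space

$$
\mathcal V=\{\phi\in\mathcal M:p_\phi(Y)\ge e^{-t}p_{\bar\phi}(Y)\}.
$$

For $w$ in the probability simplex $\Delta_{\mathcal V}$, define

$$
Q_w(\cdot|x)\propto\prod_{\phi\in\mathcal V}P_\phi(\cdot|x)^{w_\phi},\qquad
\Gamma(w)=-\sum_{j=1}^N\log\int\prod_{\phi\in\mathcal V}P_\phi(s'|x_j)^{w_\phi}\,ds'.\tag{3}
$$

The kernel $Q_w$ is a product of experts (Hinton, 2002). It is Gaussian, and its precision is the weighted average of the members' precisions, so it is diagonal whenever they are. The function $\Gamma$ has a closed form and is concave by Hölder's inequality. Its maximum is the multivariate Chernoff divergence of $\mathcal V$ (see Mishra et al., 2024). We use $Q_{\hat w}$ as the center, where $\hat w$ maximizes $\Gamma$. (The proof of the following theorem is in Appendix F.)

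**Theorem 4.1.** *For every Gaussian class, every $d$ and $N$, and every $\delta\in(0,1)$, the radius*

$$
\epsilon=C\,\frac{M^{2/3}t^{1/3}+t}{N}
$$

*is $\delta$-valid for $Q_{\hat w}$.*

This matches Theorem 3.3 up to a constant when $\delta\le\min\{\delta_0,1/M\}$. For $1/M<\delta\le\delta_0$, the bounds differ by at most a factor $C\log^{1/3}M$. By Lemma 2.2, re-centering reduces the dependence of the sample complexity on the class size from $M^2$ to $\widetilde O(M^{2/3})$.

The difficulty is that general models can be narrow in many overlapping directions, so their survival in $\mathcal V$ is strongly dependent. The proof expands a determinant into monomials and bounds each monomial under its own Gaussian change of measure. This removes the dimension and handles all dependence patterns at once.

## 5 Practical Remedies

One can also keep the MLE and change the output distribution. (The proof is in Appendix G.)

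**Theorem 5.1.** *Suppose the output coordinates of every model are conditionally independent given $x$.*

*(i) If they are Gaussian with standard deviations in $[\sigma/R,\sigma]$, then $\epsilon=CR^2\log(M/\delta)/N$ is $\delta$-valid for the MLE.*

*(ii) If they are Student-$t$ with a common number $\nu>0$ of degrees of freedom, with arbitrary locations and positive scales, then $\epsilon=C_\nu\log(M/\delta)/N$ is $\delta$-valid for the MLE.*

Theorem 3.4 shows that a cost of order $R^2$ can be unavoidable under a variance floor. Student-$t$ outputs need no floor, because missing a needle then costs only $O(\log R)$. As in the rest of the paper, the class must contain the true model.

## 6 Conclusion

For Gaussian world models, the assumption that a KL set contains the truth carries a polynomial cost in the class size. The exponent is $2$ at the MLE and $2/3$ at the best center. At the MLE, this cost also determines the worst-case sample complexity of the maximin policy.

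These are worst-case results for independent transitions and exact optimization, and we report no experiments. We leave open the factor $\log^{1/3}M$ at fixed confidence. For improper centers, our lower bounds concern the radius only.

## Impact Statement

This work is theoretical. It identifies a setting in which a policy trained for robustness has weaker statistical protection than the size of its model class suggests.

## A Proof of Lemma 2.2

Let $f_\phi(x)=TV(P_\phi(\cdot|x),P_{\phi^*}(\cdot|x))^2\in[0,1]$. Then $\mathbb E_\mu e^{-f_\phi}\le e^{-\mathbb E_\mu f_\phi/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\mathbb E_\mu f_\phi\le2\mathbb E_{\mathcal D}f_\phi+2\log(M/\delta)/N\qquad\text{for all }\phi\in\mathcal M.
$$

Suppose also that $\phi^*\in\Phi$. For $\phi\in\Phi$, the triangle inequality through $Q$ and Pinsker's inequality give $\mathbb E_{\mathcal D}f_\phi\le2\epsilon$. Optimality of $\hat\pi$ gives $J(\hat\pi,\phi^*)\ge\min_{\phi\in\Phi}J(\pi^*,\phi)$. Finally, the simulation lemma states that

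$$
J(\pi^*,\phi^*)-J(\pi^*,\phi)\le(1-\gamma)^{-2}\,\mathbb E_{d^*}\sqrt{f_\phi},
$$

and $\mathbb E_{d^*}\sqrt{f_\phi}\le\sqrt{C_{\pi^*}\mathbb E_\mu f_\phi}$. Combining these bounds proves the lemma. ∎

## B Proof of Theorem 3.1

We use two lemmas. The first is a special case of Theorem 8 of Carbery & Wright (2001).

**Lemma B.1.** *If $Z$ is a Gaussian vector and $f$ is a nonzero polynomial of degree at most two, then $\mathbb P(|f(Z)|\le u)\le C(u/\mathbb E|f(Z)|)^{1/2}$ for all $u>0$.*

For the second, define the *needle class* with parameters $2\le M\le N$ and $R>1$. There are pairs $u_1,\dots,u_M$, each with $\mu$-probability $1/N$. Model $i$ outputs $\mathcal N(0,R^{-2})$ at $u_i$ and $\mathcal N(0,1)$ at every other pair.

Let $U$ be the set of indices $k$ for which $u_k$ is visited exactly once, and let $y_k$ be the outcome of that visit. When the true model is $i$, let $\mathcal E_K$ be the event that $i\in U$ and at least $K$ other indices $k\in U$ have $|y_k|<|y_i|$. Write $\Psi(u)=\mathbb P(\mathcal N(0,1)>u)$.

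**Lemma B.2.** *In the needle class:*

*(a) $\mathbb P(\mathcal E_1)\ge c_1\min\{1,M/R\}$ for a universal $c_1>0$.*

*(b) For integers $1\le K\le M/120$, $\mathbb P(\mathcal E_K)\ge\Psi(120KR/M)/30$.*

*(c) If $i$ is uniformly random, then any data-dependent list of at most $K$ indices satisfies $\mathbb P(i\in U,\ i\notin\text{list})\ge\mathbb P(\mathcal E_K)$.*

*Proof.* For $k\ne i$,

$$
\mathbb P(i,k\in U)=\tfrac{N-1}{N}(1-2/N)^{N-2}\ge\tfrac1{2e^2}>\tfrac1{15}.
$$

The variable $\mathbf 1\{i\in U\}(|U|-1)$ therefore has mean at least $(M-1)/15$, and it is at most $M-1$. Hence, with probability at least $1/30$, we have $i\in U$ and $|U|-1\ge(M-1)/30\ge M/60$.

Condition on such a design and let $0<u\le R$. We have $|y_i|\ge u/R$ with probability $2\Psi(u)$. Independently, each other $k\in U$ has $|y_k|<u/R$ with probability at least $u/(2R)$. The number of such $k$ is binomial with mean at least $Mu/(120R)$.

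For (a), take $u=1$ and note that a binomial with mean $\lambda$ is positive with probability at least $1-e^{-\lambda}$. For (b), take $u=120KR/M$. A binomial with mean at least the integer $K$ is at least $K$ with probability at least $1/2$.

For (c), condition on the data and on $i\in U$. The posterior probability of $k\in U$ is proportional to $\exp(-(R^2-1)y_k^2/2)$. The best list thus consists of the $K$ indices with the smallest $|y_k|$, and it misses $i$ exactly on $\mathcal E_K$. ∎

**Proof of (i).** Condition on the pairs. Each $p_\phi$ is then a Gaussian density on $\mathbb R^{Nd}$. Fix $\phi$ with $\mathcal K(P_\phi,\phi^*)>\beta$. The function $f=\log(p_\phi/p_{\phi^*})$ is quadratic, and $\mathbb E_\phi|f|\ge\mathbb E_\phi f>\beta$. By Lemma B.1,

$$
\mathbb P_{\phi^*}(f\ge0)=\mathbb E_\phi\big[e^{-f}\mathbf 1\{f\ge0\}\big]=\int_0^\infty e^{-u}\,\mathbb P_\phi(0\le f\le u)\,du\le C\beta^{-1/2}.
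$$

The MLE can equal $\phi$ only if $f\ge0$. A union bound gives $\mathbb P(\mathcal K(P_{\bar\phi},\phi^*)>\beta)\le CM/\sqrt\beta$. Take $\beta=(CM/\delta)^2$.

**Proof of (ii).** Use the needle class with $R=c_1M/(2\delta)$. For small enough $\delta_0$, we have $R\ge\max\{3,M\}$. By Lemma B.2(a) and (c), with probability at least $2\delta$ under the uniform prior, $i\in U$ and the center is some model $k\ne i$. The visit to $u_i$ then contributes

$$
KL\big(\mathcal N(0,1)\,\|\,\mathcal N(0,R^{-2})\big)=\tfrac12(R^2-1)-\log R\ge R^2/4.\tag{4}
$$

No radius below $R^2/(4N)$ is therefore $\delta$-valid. ∎

## C Proof of Theorem 3.2

Set

$$
n=\min\{\lfloor(M+1)/2\rfloor,\lfloor N/2\rfloor\},\qquad R=\frac{c_1n}{2\delta},\qquad \kappa=\min\Big\{1,\frac R{\sqrt{8N}}\Big\}.
$$

Then $n\ge2$ and $n\ge\min\{M,N\}/3$, so $\kappa\ge c\min\{1,M/(\delta\sqrt N)\}$.

There is one initial state, with actions $a,b,u_1,\dots,u_n$. Let $\mu(u_k)=1/N$, $\mu(a)=1-n/N\ge1/2$ and $\mu(b)=0$. The reward is $\mathbf 1\{s'>0\}$ for $a$ and $b$, and zero for every $u_k$. The class has $2n-1\le M$ models:

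| Model | Needle | Output at $a$ | Output at $b$ |
|---|---|---|---|
| $\phi^*$ | $u_1$ | $\mathcal N(\kappa,1)$ | $\mathcal N(-2,1)$ |
| $(k,\pm)$, $2\le k\le n$ | $u_k$ | $\mathcal N(\pm\kappa,1)$ | $\mathcal N(2,1)$ |

Each model outputs $\mathcal N(0,R^{-2})$ at its needle and $\mathcal N(0,1)$ at the other $u_l$.

Put $\Delta=\frac12-\Psi(\kappa)\ge\kappa/3$ and $G=\frac12-\Psi(2)>\Delta$. In the true model, the optimal action is $a$, with value $\frac12+\Delta$ and concentrability at most $1/\mu(a)\le2$.

By Lemma B.2(a), the event $\mathcal E_1$ has probability at least $2\delta$. On this event some model $(k,+)$ has strictly larger likelihood than $\phi^*$. The MLE is therefore of the form $(k,\pm)$. Fix any radius and consider two cases.

**Case 1: $\phi^*\notin\Phi$.** The set $\Phi$ is nonempty because it contains the MLE. Action $b$ has value $\frac12+G$ and is strictly best in every member of $\Phi$. Hence $\hat\pi$ plays $b$, and its suboptimality is $\Delta+G$.

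**Case 2: $\phi^*\in\Phi$.** By Eq. (4), $N\epsilon\ge R^2/4$. The divergence from the MLE $(k,\pm)$ to $(k,-)$ is at most $2\kappa^2N\le R^2/4$, so $(k,-)\in\Phi$.

Every policy satisfies $J(\pi,\phi^*)+J(\pi,(k,-))\le1$. On the other hand, playing $a$ and $b$ with probabilities $G/(G+\Delta)$ and $\Delta/(G+\Delta)$ earns at least $1/2$ in every model. A maximin policy must therefore earn exactly $1/2$ in both $\phi^*$ and $(k,-)$. Its suboptimality is $\Delta$. ∎

## D Proof of Theorem 3.3

The key lemma says that one center can be close to only a few needles.

**Lemma D.1.** *Let $R^2\ge16\beta+8$, and let $(Q_k)_{k\in U}$ be distributions on $\mathbb R$. At most $1+4\beta$ indices $k$ satisfy, for some $m\in\mathbb R$,*

$$
KL\big(Q_k\|\mathcal N(m,R^{-2})\big)+\sum_{l\in U\setminus\{k\}}KL\big(Q_l\|\mathcal N(0,1)\big)\le\beta.\tag{5}
$$

*Proof.* We use the Donsker–Varadhan inequality $\mathbb E_Qg\le KL(Q\|P)+\log\mathbb E_Pe^g$. If $k$ satisfies Eq. (5), taking $g(z)=R^2(z-m)^2/4$ shows that the variance $v$ of $Q_k$ is at most $(4\beta+2)/R^2\le1/4$. Since Gaussians maximize entropy at a given variance,

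$$
KL(Q_k\|\mathcal N(0,1))\ge\tfrac12(v-1-\log v)\ge\tfrac14.
$$

If $n$ indices qualify, then Eq. (5) for any one of them gives $(n-1)/4\le\beta$. ∎

Now suppose that for every scalar Gaussian class of size at most $M$ and every $\mu$, some center has $\delta$-valid radius $\beta/N$. It suffices to bound $\beta$ from below. We use $\Psi(u)\ge ce^{-u^2}$ for $u\ge0$.

First take two models that differ only at one pair of probability $1/N$. There they output $\mathcal N(\pm\kappa,1)$, with $\kappa^2=2\beta+1$. This pair is visited exactly once with probability at least $1/e$. For every $Q$, the two divergences sum to $2KL(Q\|\mathcal N(0,1))+\kappa^2>2\beta$, so $\Phi$ then contains at most one of the models. The Bayes error of testing them from one observation is $\Psi(\kappa)$. Thus $\delta\ge\Psi(\kappa)/e$, which gives $\beta\ge L/4\ge1$ for small enough $\delta_0$.

Next take the needle class with $R^2=16\beta+8$, and let $K=\lfloor1+4\beta\rfloor$. By Lemma D.1, $\Phi\cap U$ is a list of size at most $K$. By Lemma B.2(b) and (c), either $K>M/120$ or

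$$
\delta\ge\Psi(120KR/M)/30.
$$

The second alternative implies $KR\ge cM\sqrt L$. Since $K\le5\beta$ and $KR\le25\beta^{3/2}$, in either case

$$
\beta\ge c\min\{M,M^{2/3}L^{1/3}\}.
$$

If $L\le M$, the minimum equals $M^{2/3}L^{1/3}$, which is at least $L$. If $L>M$, then $L\ge M^{2/3}L^{1/3}$ and the bound $\beta\ge L/4$ suffices. ∎

## E Proof of Theorem 3.4

Let $\beta=N\epsilon$ and assume $\beta\le(R^2-8)/16$, since otherwise there is nothing to prove. Draw $k$ uniformly and, independently, $m\sim\mathcal N(0,1-R^{-2})$. We have $\mathbb P(|m|>3)<0.003$, so validity implies

$$
\mathbb P\big(\mathcal K(Q,(k,m))>\beta\big)\le1/7+0.003.
$$

Let $U$ be the set of states visited exactly once. Given the design and any $k\in U$, averaging over $m$ makes all outcomes independent standard Gaussians. Their law does not depend on $k$. Lemma D.1 therefore gives

$$
\mathbb P\big(k\in U,\ \mathcal K(Q,(k,m))\le\beta\big)\le(1+4\beta)/N.
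$$

Since $\mathbb P(k\in U)\ge1/e$, we obtain $(1+4\beta)/N\ge1/e-1/7-0.003>1/5$. ∎

## F Proof of Theorem 4.1

The main step is a dimension-free bound on the cost of satisfying all the quadratic constraints that a Gaussian sample happens to satisfy.

**Lemma F.1.** *Let $q_i(z)=\|A_iz-b_i\|^2$ on $\mathbb R^n$ for $i=1,\dots,M$, and let $Y,Z\sim\mathcal N(0,I)$. For $w\in\mathbb R_+^M$, put*

$$
q_w=\sum_iw_iq_i,\qquad F(w)=-\log\mathbb E\,e^{-q_w(Z)/2}.
$$

*For $\tau\ge1$, let $T=\{i:q_i(Y)\le\tau\}$. With probability at least $1-e^{-\tau}$,*

$$
F(w)\le18M^{2/3}\tau^{1/3}+31\tau\qquad\text{for all }w\in\Delta_T.
$$

*Proof.* **Step 1: reduction to a determinant.** Let $H_w=\sum_iw_iA_i^\top A_i$ and $\eta(w)=\min_u\{\|u\|^2+q_w(u)\}$. Gaussian integration gives

$$
2F(w)=\log\det(I+H_w)+\eta(w).\tag{6}
$$

For $w\in\Delta_T$, we have $q_w(u)\le2(u-Y)^\top H_w(u-Y)+2\tau$. Minimizing over $u$ yields $\eta(w)\le2Y^\top H_w(I+H_w)^{-1}Y+2\tau$. Hence

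$$
F(w)\le3\log G(w)+\tau,\qquad
G(w):=\det(I+H_w)\exp\Big(\tfrac13Y^\top H_w(I+H_w)^{-1}Y\Big).\tag{7}
$$

**Step 2: expansion into monomials.** Stack the matrices $A_i$ into $A$. For a set $S$ of rows, let $D_S=\det(A_SA_S^\top)$, with $D_\emptyset=1$, and let $\Pi_S$ be the orthogonal projection onto their span. Let $\alpha(S)\in\mathbb N^M$ count the rows taken from each block, and write $w^\alpha=\prod_iw_i^{\alpha_i}$. Then

$$
\det(I+H_w)=\sum_Sw^{\alpha(S)}D_S,\tag{8}
$$

$$
\det(I+H_w)\,y^\top H_w(I+H_w)^{-1}y=\sum_Sw^{\alpha(S)}D_S\|\Pi_Sy\|^2.\tag{9}
$$

Eq. (8) is the expansion in principal minors. Eq. (9) is the expected-projection identity for determinantal sampling (Dereziński et al., 2020). To verify it, take $\|y\|=1$ and apply Eq. (8) to $A(I-yy^\top)$. By the matrix determinant lemma, the left side is multiplied by $1-y^\top H_w(I+H_w)^{-1}y$, and each $D_S$ is multiplied by $1-\|\Pi_Sy\|^2$. Subtracting from Eq. (8) gives Eq. (9).

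Jensen's inequality, with weights proportional to $w^{\alpha(S)}D_S$, now gives

$$
G(w)\le\sum_\alpha w^\alpha c_\alpha(Y),\qquad
c_\alpha(y):=\sum_{S:\,\alpha(S)=\alpha}D_S\,e^{\|\Pi_Sy\|^2/3}.
$$

Write $|\alpha|=\sum_i\alpha_i$. For $w\in\Delta_T$ and $\alpha\ne0$, we have $w^\alpha\le(\alpha/|\alpha|)^\alpha$. Moreover, $w^\alpha=0$ unless $\operatorname{supp}\alpha\subseteq T$. By subadditivity of the square root,

$$
\sup_{w\in\Delta_T}\sqrt{G(w)}\le W:=1+\sum_{\alpha\ne0}\Big(\frac\alpha{|\alpha|}\Big)^{\alpha/2}\sqrt{c_\alpha(Y)}\,\mathbf 1\{\operatorname{supp}\alpha\subseteq T\}.\tag{10}
$$

**Step 3: a change of measure for each monomial.** Fix $\alpha$ with $|\alpha|=K\ge1$, and set $v=\alpha/\tau$. If $\operatorname{supp}\alpha\subseteq T$, then $q_v(Y)\le K$. The indicator in Eq. (10) is therefore at most $e^{K/2}e^{-q_v(Y)/2}$.

Let $\rho$ be the distribution proportional to $e^{-q_v/2}\,\mathcal N(0,I)$. It is Gaussian with covariance at most $I$. Its mean is the minimizer defining $\eta(v)$, so that mean has squared norm at most $\eta(v)$.

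A Gaussian vector $\xi$ of dimension at most $K$ and covariance at most $I$ satisfies $\mathbb Ee^{\|\xi\|^2/3}\le3^{K/2}e^{\|\mathbb E\xi\|^2}$. Applying this to each $\Pi_Sy$, and then using Eqs. (8) and (6), gives

$$
\mathbb E_\rho c_\alpha\le3^{K/2}e^{\eta(v)}\sum_{S:\,\alpha(S)=\alpha}D_S
\le3^{K/2}e^{\eta(v)}v^{-\alpha}\det(I+H_v)=3^{K/2}v^{-\alpha}e^{2F(v)}.
$$

Consequently,

$$
\mathbb E\big[\sqrt{c_\alpha(Y)}\,\mathbf 1\{\operatorname{supp}\alpha\subseteq T\}\big]
\le e^{K/2}e^{-F(v)}\sqrt{\mathbb E_\rho c_\alpha}\le(e\sqrt3)^{K/2}v^{-\alpha/2}.
$$

Since $e\sqrt3<5$, the term indexed by $\alpha$ in Eq. (10) has expectation at most $(5\tau/K)^{K/2}$.

**Step 4: summation.** For $b>0$, $\sup_{K>0}(b/K)^{K/2}=e^{b/(2e)}$. Thus $(5\tau/K)^{K/2}\le s^Ke^{\tau/s^2}$ for every $s\in(0,1)$, and

$$
\mathbb EW\le e^{\tau/s^2}\sum_{\alpha\in\mathbb N^M}s^{|\alpha|}=e^{\tau/s^2}(1-s)^{-M}.
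$$

Taking $s=\min\{1/2,(\tau/M)^{1/3}\}$ gives

$$
\log\mathbb EW\le\tau/s^2+2sM\le3M^{2/3}\tau^{1/3}+4\tau.
$$

By Markov's inequality, $\log W\le3M^{2/3}\tau^{1/3}+5\tau$ with probability at least $1-e^{-\tau}$. Eq. (7) gives $F(w)\le6\log W+\tau$, which completes the proof. ∎

The second lemma isolates the narrow directions of a Gaussian. Write $B(p,p')=-\log\int\sqrt{pp'}$ for the Bhattacharyya distance, which is additive over independent coordinates.

**Lemma F.2.** *Let $p_*$ be the standard Gaussian density and $p$ any nondegenerate Gaussian density. Then $\log(p_*/p)=q/2+g$, where $q(z)=\|Az-b\|^2$ for some $A,b$, and*

$$
\log\mathbb E_{p_*}e^{\pm g/2}\le C_0B(p_*,p)
$$

*for a universal constant $C_0$.*

*Proof.* After a rotation, both densities factorize, so it suffices to treat $p=\mathcal N(m,1/a)$ in one dimension. Here

$$
B=B_0(a)+\frac{am^2}{4(1+a)},\qquad B_0(a)=\frac12\log\frac{1+a}{2\sqrt a}.
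$$

If $a>2$, take $q(z)=a(z-m)^2$. Then $g=-\frac12(z^2+\log a)\le0$, and $\log\mathbb Ee^{-g/2}=\frac14\log(4a)\le CB_0(a)$.

If $a\le2$, take $q=0$. Then $\log\mathbb Ee^{-g/2}=-B\le0$, and

$$
\log\mathbb Ee^{g/2}=-\frac14\log a-\frac12\log\frac{3-a}2+\frac{3am^2}{4(3-a)}.
$$

The last term is at most $9am^2/(4(1+a))$. The sum of the first two terms, divided by $B_0(a)$, is bounded on $(0,2]$. Indeed, this ratio tends to $1$ as $a\to0$. At $a=1$, the numerator and $B_0$ both vanish together with their first derivatives, and $B_0''(1)>0$. ∎

**Proof of the theorem.** Condition on the pairs and index the models by $i$. An affine change of coordinates makes the true joint density $p_*$ standard Gaussian. It preserves likelihood ratios, divergences, and $\Gamma$ on the simplex. Let $B_i=B(p_*,p_i)$, and use Lemma F.2 to write $\ell_i=\log(p_*/p_i)=q_i/2+g_i$.

By Markov's inequality and a union bound, each of the following statements fails with probability at most $Me^{-t}=\delta/4$.

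1. $\phi^*\in\mathcal V$. This uses $\mathbb E_*[p_i/p_*]=1$.
2. Every $i$ with $\ell_i(Y)\le t$ has $B_i\le3t/2$. This uses $\mathbb P_*(\ell_i\le t)\le e^{t/2-B_i}$.
3. Every $i$ with $B_i\le3t/2$ has $-g_i(Y)\le(3C_0+2)t$. This uses Lemma F.2.

Each $i\in\mathcal V$ has $\ell_i(Y)\le t$. On these three events it therefore satisfies $q_i(Y)\le\tau:=(6C_0+6)t$. Lemma F.1 fails with probability at most $e^{-\tau}\le\delta/4$. So with probability at least $1-\delta$, the three statements hold and

$$
F(w)\le C(M^{2/3}t^{1/3}+t)\qquad\text{for all }w\in\Delta_{\mathcal V}.
$$

Fix $w\in\Delta_{\mathcal V}$, and let $\rho\propto e^{-q_w/2}p_*$. Then

$$
KL(\rho\|p_*)+\tfrac12\mathbb E_\rho q_w=F(w),
$$

and in particular $KL(\rho\|p_*)\le F(w)$. The Donsker–Varadhan inequality and Lemma F.2 give $\mathbb E_\rho g_i\le2F(w)+3C_0t$ for $i\in\mathcal V$.

Let $\mathbf Q_w\propto\prod_ip_i^{w_i}$ be the joint law of the outcomes under $Q_w$. The identity $\sum_iw_iKL(\rho\|p_i)=KL(\rho\|\mathbf Q_w)+\Gamma(w)$ yields

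$$
\Gamma(w)\le KL(\rho\|p_*)+\sum_iw_i\mathbb E_\rho\ell_i\le3F(w)+3C_0t.\tag{11}
$$

Finally, differentiating Eq. (3) gives $\partial_i\Gamma(w)=-\mathbb E_{\mathbf Q_w}\log p_i$. Therefore

$$
\mathcal K(Q_w,i)=\Gamma(w)+\partial_i\Gamma(w)-\langle w,\nabla\Gamma(w)\rangle.
$$

First-order optimality of $\hat w$ implies $\mathcal K(Q_{\hat w},i)\le\Gamma(\hat w)$ for every $i\in\mathcal V$. Taking $i=\phi^*$ and applying Eq. (11) proves the theorem. ∎

## G Proof of Theorem 5.1

Condition on the pairs. Markov's inequality gives $\mathbb P_*(p_\phi\ge p_*)\le e^{-B(p_*,p_\phi)}$. Hence the MLE satisfies $B(p_*,p_{\bar\phi})\le\log(M/\delta)$ with probability at least $1-\delta$. This is the classical argument of Barron & Cover (1991). Both $KL$ and $B$ are additive over independent coordinates, so it remains to compare them in one dimension.

**Part (i).** Let $\lambda=\sigma_1/\sigma_2\in[1/R,R]$. For $\mathcal N(m_1,\sigma_1^2)$ and $\mathcal N(m_2,\sigma_2^2)$,

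$$
KL=\frac{\lambda^2-1}2-\log\lambda+\frac{(m_1-m_2)^2}{2\sigma_2^2},\qquad
B=\frac12\log\frac{1+\lambda^2}{2\lambda}+\frac{(m_1-m_2)^2}{4\sigma_2^2(1+\lambda^2)}.
$$

The ratio of the mean terms is $2(1+\lambda^2)$. The ratio of the variance terms extends continuously to $\lambda=1$, is bounded as $\lambda\to0$, and is $o(\lambda^2)$ as $\lambda\to\infty$. Thus $KL\le CR^2B$.

**Part (ii).** Constants here may depend on $\nu$. By affine invariance, take one density $f$ to be standard and the other, $f'$, to have location $m$ and scale $\sigma\le1$. We bound the KL divergence in both directions.

Put $\Lambda=(1+|m|)/\sigma\ge1$. The quantities $1+|z|$ and $1+|z-m|/\sigma$ are within a factor $\Lambda$ of each other. Since $f(z)$ is comparable to $(1+|z|)^{-\nu-1}$,

$$
\sup_z|\log(f'(z)/f(z))|\le C(1+\log\Lambda).\tag{12}
$$

Let $E$ be the interval centered at $m$ with half-length $\sigma\sqrt\Lambda/2$. On $E$, we have $1+|z|\ge(1+|m|)/2$, so $\int_Ef\le C\Lambda^{-1/2}$. Also, $\int_{E^c}f'\le C\Lambda^{-\nu/2}$. Applying Cauchy–Schwarz on $E$ and on $E^c$ gives

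$$
e^{-B}\le C(\Lambda^{-1/4}+\Lambda^{-\nu/4}).
$$

For $\Lambda$ above a constant, it follows that $B\ge c\log\Lambda$, and Eq. (12) gives $KL\le CB$. For smaller $\Lambda$, the density ratio is bounded in both directions, so

$$
KL\le\chi^2\le C\int(\sqrt f-\sqrt{f'})^2=2C(1-e^{-B})\le2CB.\qquad∎
$$
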